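\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bd}{\operatorname{bdry}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\begin{document}

\title{\textsc{On smooth convex bodies and the Douglas--Rachford operators that are proximal mappings}}
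\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Schaad and Wang showed that the Douglas--Rachford operator of a generic pair of symmetric maximally monotone linear relations is not a proximal mapping. For constrained convex minimization, we determine the exceptional pairs exactly. Let $C$ be a convex body in $\RR^n$, $n\geq2$, with a unique normal at each boundary point. We find all proper lower semicontinuous convex functions $g$ for which the Douglas--Rachford operator of $C$ and $g$, with $C$ reflected first, is a proximal mapping.

If $C$ is not a Minkowski summand of a ball, then the failure is as complete as it can be. The only exceptions are isotropic quadratic functions and indicators of points, and these are exceptions for every convex set. This case covers the $\ell^4$ ball and Baire-most convex bodies. If $C$ is a summand of a ball, then there is an explicit infinite-dimensional family of further exceptions. We also deduce that the Douglas--Rachford operator of such a smooth body with itself is a proximal mapping if and only if the body has constant width.
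\end{abstract}

\section{Introduction}

Our setting is the Euclidean space
\begin{equation}
X=\RR^n,\quad\text{where } n\geq 2,
\end{equation}
with inner product $\scal{\cdot}{\cdot}$, norm $\|\cdot\|$ and closed unit ball $\BB$. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$. Each $f\in\Gamma_0(X)$ has a \emph{proximal mapping} $P_f=(\Id+\partial f)^{-1}$ and a \emph{reflector} $R_f=2P_f-\Id$. To minimize a sum $f+g$ of two such functions, the \emph{Douglas--Rachford algorithm} of Lions and Mercier \cite{LM} iterates
\begin{equation}
\label{e:T}
T_{f,g}=\Id-P_f+P_gR_f=\tfrac12\big(\Id+R_gR_f\big).
\end{equation}
In subscripts we replace the indicator function $\iota_C$ of a set by $C$. Thus $P_C$ is the projector onto $C$, and $T_{C,g}$ is the operator for the problem
\begin{equation}
\label{e:prob}
\text{minimize $g(x)$ subject to $x\in C$.}
\end{equation}

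The operator $T_{f,g}$ is always firmly nonexpansive, hence a resolvent \cite{EckBer,LM}. When it is itself a proximal mapping, the algorithm is a proximal minimization method and G\"uler's estimates \cite{Guler} apply. Examples of Eckstein \cite{Eckthesis} and Schaad \cite{Schaad} show that this need not be so. Bauschke, Schaad and Wang \cite[Theorem~3.1]{BSW} considered all pairs for which $\partial f$ and $\partial g$ are linear relations, and proved that those giving a proximal mapping form a closed nowhere dense set. They also asked about general subdifferential operators. Xue \cite{Xue} took up this question through an explicit formula for the underlying monotone operator, and states that the operator \eqref{e:T} generally fails to be a proximal mapping in dimension greater than one. That paper does not describe the exceptional pairs.

Exceptional pairs do exist for every $f$. Set
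\begin{equation}
\mE(f)=\menge{g\in\Gamma_0(X)}{T_{f,g}\text{ is a proximal mapping}}.
\end{equation}
Call $g$ \emph{trivial} if $P_g=c+\alpha\Id$ for some $c\in X$ and $\alpha\in[0,1]$. Up to an additive constant, this means that $g$ is the indicator of a point or that $g=\mu\|\cdot\|^2+\scal{z}{\cdot}$ with $\mu\geq0$ and $z\in X$. Every $\mE(f)$ contains the trivial functions (Lemma~\ref{l:grad}). The strongest possible improvement of generic failure is therefore that $\mE(f)$ contains nothing else. This never happens in the setting of \cite{BSW}: there $R_f$ is a symmetric matrix, and the indicator of the line through any of its eigenvectors lies in $\mE(f)$.

A \emph{convex body} is a compact convex set with nonempty interior. It is \emph{smooth} if it has exactly one outer unit normal at each boundary point; no second-order regularity is required.

\emph{The purpose of this paper is to compute $\mE(\iota_C)$ for every smooth convex body $C$. In particular, for such $C$, the set $\mE(\iota_C)$ consists of the trivial functions alone if and only if $C$ is not a Minkowski summand of a ball.}

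Consequently, if $C$ is the $\ell^4$ ball, or a typical convex body in the sense of Baire category, then \emph{every} nontrivial objective in \eqref{e:prob} gives an operator that is not a proximal mapping. In the opposite direction, a dense set of bodies have infinite-dimensional families of exceptions, and no symmetry is needed for this. The exceptions are governed by intersections of congruent balls, which are familiar from Maehara's pairs of constant width \cite{Maehara}. For a smooth convex body $C$, we find that $T_{C,C}$ is a proximal mapping exactly when $C$ has constant width.

Section~\ref{s:aux} turns the problem into a condition along the inward normals of $C$ and studies what happens where two normals cross. The classification and its consequences are in Section~\ref{s:main}.

We follow \cite{BC2011,RW} for convex analysis and \cite{Schneider} for convex bodies. The distance function of a set $L$ is $d_L$, and its support function is $\sigma_L$. Rademacher's theorem and the area formula are used as in \cite{EG}.

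\section{Auxiliary results}
\label{s:aux}

In this section, $C$ is a smooth convex body, $\nu(p)$ is its outer unit normal at $p\in\bd C$, and
\begin{equation}
\ell_p(t)=p-t\nu(p)\qquad(t\geq0)
\end{equation}
is the inward normal ray. The map $\nu$ is continuous. Because $n\geq 2$, both $\bd C$ and the open set $U=X\smallsetminus C$ are connected.

\subsection{Gradients}

\begin{fact}[Moreau \cite{Moreau}; see also {\cite[Theorem~18.15]{BC2011}}]
\label{f:Moreau}
For $V\colon X\to X$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $V$ is a proximal mapping.
\item $V$ is nonexpansive and is the gradient of a convex function.
\item $V=\nabla\varphi$, where $\varphi$ and $\tfrac12\|\cdot\|^2-\varphi$ are convex.
\end{enumerate}
\end{fact}

We shall also use that the Jacobian $V'(y)$ of a gradient $V$ is symmetric at every point where it exists.

\begin{lemma}
\label{l:grad}
Let $f,g\in\Gamma_0(X)$. Then $g\in\mE(f)$ if and only if $P_gR_f$ is a gradient. In particular, every trivial function lies in $\mE(f)$.
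\end{lemma}
\begin{proof}
Since $\Id-P_f$ is a gradient, $T_{f,g}$ is a gradient if and only if $P_gR_f$ is. As $T_{f,g}$ is monotone and nonexpansive, any potential for it is convex, and Fact~\ref{f:Moreau} applies. For trivial $g$, the map $P_gR_f=c+\alpha R_f$ is a gradient.
\end{proof}

For $\lambda>0$, set
\begin{equation}
S_\lambda=(1+\lambda)P_C-\lambda\Id.
\end{equation}
Then $S_1=R_C$, $S_\lambda=\Id$ on $C$, and $S_\lambda(p+s\nu(p))=\ell_p(\lambda s)$ for $p\in\bd C$ and $s\geq0$. The chain rule computation in the next proof resembles the one behind the Douglas--Rachford envelope \cite{PSB}.

\begin{proposition}
\label{p:rays}
Let $V=\nabla\varphi$ be a proximal mapping and let $\lambda>0$. The following are equivalent:
\begin{enumerate}[\rm(i)]
\item $VS_\lambda$ is a gradient.
\item $V(\ell_p(t))-V(p)\in\RR\nu(p)$ for all $p\in\bd C$ and $t\geq0$.
\item There is a nondecreasing nonexpansive function $\gamma\colon\RR_+\to\RR_+$ such that
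\begin{equation}
\label{e:gamma}
(\forall p\in\bd C)(\forall t\geq0)\quad V(\ell_p(t))=V(p)-\gamma(t)\nu(p).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Consider the locally Lipschitz function $\psi=(1+\lambda^{-1})\,\varphi\circ P_C-\lambda^{-1}\varphi\circ S_\lambda$. Wherever $P_C$ is differentiable,
\begin{equation}
\label{e:psi}
\nabla\psi(x)=VS_\lambda x-(1+\lambda^{-1})\,P_C'(x)\big(VS_\lambda x-VP_Cx\big).
\end{equation}
If moreover $x\in U$, then $P_C'(x)\nu(P_Cx)=0$, because $P_C$ is constant on outward normal rays.

(ii)$\Rightarrow$(i): The last term of \eqref{e:psi} vanishes on $U$ by (ii), and on $C$ because $S_\lambda=P_C$ there. Thus $\nabla\psi$ agrees almost everywhere with the continuous map $VS_\lambda$. Hence $\psi$ is continuously differentiable and $\nabla\psi=VS_\lambda$.

(i)$\Rightarrow$(ii): Let $VS_\lambda=\nabla\psi_0$. On the convex set $C$ we have $\nabla\psi_0=\nabla\varphi$, so we may assume that $\psi_0=\varphi$ there. For $x\in X$, $p=P_Cx$ and $y=x-p$,
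\begin{equation}
\psi_0(x)=\varphi(p)+\int_0^1\scal{V(p-\lambda sy)}{y}\,ds=\psi(x).
\end{equation}
By \eqref{e:psi}, it follows that $VS_\lambda x-VP_Cx\in\ker P_C'(x)$ wherever $P_C$ is differentiable.

By continuity, it now suffices to show that $\ker P_C'(x)=\RR\nu(P_Cx)$ on a dense subset of $U$. Fix $z\in\inte C$ and set $\Phi(x)=z+(1+d_C(x))(P_Cx-z)$. This map sends $p+s\nu(p)$ to $z+(1+s)(p-z)$, so it is a locally Lipschitz homeomorphism of $U$ onto itself. The image of any nonempty open subset of $U$ has positive measure. By the area formula, that subset contains a point $x$ where $P_C$ is differentiable and $\Phi'(x)$ is invertible. Since $\Phi'(x)-(1+d_C(x))P_C'(x)$ has rank at most one, $P_C'(x)$ has rank at least $n-1$, as required.

(ii)$\Rightarrow$(iii): Let $p_0,p_1\in\bd C$, and join $p_0+\nu(p_0)$ to $p_1+\nu(p_1)$ by a polygonal path $x\colon[0,1]\to U$. The paths $p=P_C\circ x$ and $u=\nu\circ p=(x-p)/\|x-p\|$ are Lipschitz. Almost everywhere we have $\scal{u}{\dot u}=0$, because $\|u\|=1$, and $\scal{u}{\dot p}=0$, because $\scal{u(s)}{p(\cdot)}$ is maximal at $s$. Hence (ii) gives
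\begin{equation}
\varphi(\ell_{p_1}(t))-\varphi(\ell_{p_0}(t))
=\int_0^1\scal{V(p-tu)}{\dot p-t\dot u}\,ds
=\int_0^1\scal{V(p)}{\dot p-t\dot u}\,ds.
\end{equation}
The right side is affine in $t$, so the left side has the same derivative at $t$ as at $0$. This says that $\gamma(t)=\scal{V(p_i)-V(\ell_{p_i}(t))}{\nu(p_i)}$ is the same for $i=0$ and $i=1$. Together with (ii), we obtain \eqref{e:gamma}. The function $\gamma$ vanishes at $0$, and it is nondecreasing and nonexpansive because $V$ is monotone and nonexpansive.

(iii)$\Rightarrow$(ii): Clear.
\end{proof}

\subsection{Farthest points}

Define the farthest distance function and its sublevel sets by
\begin{equation}
\rho(y)=\max_{z\in C}\|y-z\|,\qquad
C^r=\menge{y\in X}{\rho(y)\leq r}=\bigcap_{z\in C}(z+r\BB),
\end{equation}
with $C^{+\infty}=X$. The function $\rho$ is positive, convex and nonexpansive. Its square is strictly convex, since $\rho^2-\|\cdot\|^2$ is a maximum of affine functions. If $p$ is a point of $C$ farthest from $y$, then $p-y$ is an outer normal of $C$ at $p$, so
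\begin{equation}
\label{e:far}
y=\ell_p(\rho(y))\quad\text{and}\quad-\nu(p)\in\partial\rho(y).
\end{equation}

Next, set
\begin{equation}
r_C=\inf\menge{r>0}{(\forall p\in\bd C)\ \ C\subseteq\ell_p(r)+r\BB}\in\big[\tfrac12\diam C,+\infty\big].
\end{equation}
The balls $\ell_p(r)+r\BB$ increase with $r$, and $\rho(\ell_p(t))\geq t$ always holds. Therefore, for $t\geq 0$,
\begin{equation}
\label{e:rC}
t\geq r_C\quad\Leftrightarrow\quad(\forall p\in\bd C)\ \ \rho(\ell_p(t))=t.
\end{equation}
For real $r>0$, the inequality $r_C\leq r$ says that $C$ slides freely inside $r\BB$. By \cite[Theorem~3.2.2]{Schneider}, this holds if and only if $C$ is a \emph{summand} of $r\BB$, that is, $C+L=r\BB$ for some compact convex set $L$.

Recall that a convex body $L$ has \emph{constant width} $w$ if $\sigma_L(u)+\sigma_L(-u)=w$ for every unit vector $u$. In that case $\diam L=w$.

\begin{fact}[see \cite{Eggleston,MMO}]
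\label{f:width}
A convex body $L$ in $X$ has constant width $w$ if and only if $L=\bigcap_{z\in L}(z+w\BB)$.
\end{fact}

The classification will be expressed through the set
\begin{equation}
\label{e:K}
K=C^b,\quad\text{where}\quad
(a,b)=\begin{cases}
(w-r_C,\;r_C),&\text{if $C$ has constant width $w$;}\\
\big(0,\;\max\{r_C,\diam C\}\big),&\text{otherwise.}
\end{cases}
\end{equation}
Suppose that $C$ has constant width $w$. Given $p\in\bd C$, let $\bar p$ minimize $\scal{\cdot}{\nu(p)}$ over $C$. Then $\scal{p-\bar p}{\nu(p)}=w\geq\|p-\bar p\|$, so $\bar p=\ell_p(w)$ and $\nu(\bar p)=-\nu(p)$. Hence
\begin{equation}
\label{e:opp}
(\forall t\in[0,w])\quad\ell_p(t)=\ell_{\bar p}(w-t).
\end{equation}
Also $\rho(\ell_p(w))=w$, and so $w/2\leq r_C\leq w$. Thus $0\leq a\leq r_C\leq b$ in both cases of \eqref{e:K}. We have $K=X$ if $r_C=+\infty$, while $K$ is nonempty and compact if $r_C<+\infty$.

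\begin{lemma}
\label{l:K}
Let $p\in\bd C$. Then the following hold:
\begin{enumerate}[\rm(i)]
\item If $b\leq t<+\infty$, then $P_K\ell_p(t)=\ell_p(b)$.
\item $P_K\ell_p(t)\in p+\RR\nu(p)$ for every $t\geq0$.
\item $\ell_p(a)+a\BB\subseteq C$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $b=+\infty$, then $K=X$ and $a=0$, and all is clear. Assume that $b<+\infty$. By \eqref{e:rC}, $\ell_p(b)\in K\subseteq p+b\BB$. For $t\geq b$, the point of $p+b\BB$ nearest to $\ell_p(t)$ is $\ell_p(b)$. This proves (i).

If $C$ does not have constant width, then $\rho(p)\leq\diam C\leq b$. Hence $\ell_p([0,b])\subseteq K$, which gives (ii), and (iii) holds because $a=0$.

Now let $C$ have constant width $w$. For $0\leq t\leq a$, (i) and \eqref{e:opp} yield $P_K\ell_p(t)=\ell_{\bar p}(b)=\ell_p(a)$. By convexity, $\ell_p([a,b])\subseteq K$, and (ii) follows. Finally, if $y\in K$ and $z\in\bd C$, then $\scal{y-z}{\nu(z)}=\scal{y-\bar z}{\nu(z)}-w\leq b-w=-a$. Thus $K+a\BB\subseteq C$, which gives (iii).
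\end{proof}

For $t\geq0$, consider the compact interval
\begin{equation}
I_t=\menge{\rho(\ell_p(t))}{p\in\bd C}=[m(t),M(t)].
\end{equation}
The functions $m$ and $M$ are continuous. We need to know that these intervals do not collapse. If one does, the support function of $C$ yields a solution of an eikonal equation on $X\smallsetminus\{0\}$. We treat it by comparison with cones, a standard device for such equations (compare \cite{CC}).

\begin{lemma}
\label{l:nondeg}
If $a<t<r_C$, then $m(t)<M(t)$.
\end{lemma}
\begin{proof}
Suppose that $0<t<r_C$ and $I_t=\{r\}$. We show that $t\leq a$. By \eqref{e:rC}, $r>t$. Set $L=C^r$. If $L$ were a singleton $\{z\}$, then $\bd C\subseteq z+t\BB$ and $r=\rho(z)\leq t$, which is false. Since $\rho^2$ is strictly convex, $L$ is therefore a strictly convex body, with boundary $\rho^{-1}(r)$. After a translation, $0\in\inte L$. The body $C$ is strictly convex too, because $p\mapsto\ell_p(t)$ would translate any segment in $\bd C$ into $\bd L$. Hence $\sigma_L$ and
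\begin{equation}
h=\sigma_C-t\|\cdot\|
\end{equation}
are continuously differentiable on $X\smallsetminus\{0\}$. If $y\neq0$ and $\nu(p)=y/\|y\|$, then
\begin{equation}
\label{e:eik}
\nabla h(y)=\ell_p(t)\in\bd L.
\end{equation}
Integrating along segments that miss the origin, and then using continuity, we get
\begin{equation}
\label{e:lip}
(\forall y\in X)(\forall z\in X)\quad h(y)-h(z)\leq\sigma_L(y-z).
\end{equation}
In particular, $h\leq\sigma_L$.

We claim that $h(u)+\sigma_L(-u)>0$ for every unit vector $u$. Let $x=\nabla h(u)$. Then $x\in L$ and $h(u)=\scal{x}{u}$, so the sum is nonnegative. If it is zero, then $x=\nabla\sigma_L(-u)$, and \eqref{e:lip} with $z=su$ gives, for every $y\in X$,
\begin{equation}
h(y)\leq s\big(\sigma_L(-u+y/s)-\sigma_L(-u)\big)\to\scal{x}{y}\quad\text{as $s\to+\infty$.}
\end{equation}
Thus $C\subseteq x+t\BB$, contrary to $\rho(x)=r>t$. The claim follows.

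By compactness, for every $\theta<1$ close enough to $1$ we have $h(u)+\theta\sigma_L(-u)>0$ on the unit sphere. For such $\theta$ and any $z\in X$, the function $y\mapsto h(y)+\theta\sigma_L(z-y)$ is continuous and coercive, so it has a minimizer. At a nonzero minimizer $y$, the optimality condition would give
\begin{equation}
\nabla h(y)\in\theta\,\partial\sigma_L(z-y)\subseteq\theta L\subseteq\inte L,
\end{equation}
contradicting \eqref{e:eik}. Hence the minimizer is $0$, and comparison with $y=z$ gives $\theta\sigma_L(z)\leq h(z)$. Letting $\theta\to1$, we conclude that $h=\sigma_L$, that is, $C=L+t\BB$.

It follows that $L=C^r=\bigcap_{z\in L}(z+(r-t)\BB)$. By Fact~\ref{f:width}, $L$ has constant width $r-t$, so $C$ has constant width $w=r+t$. By \eqref{e:opp}, $\rho(\ell_p(r))=\rho(\ell_{\bar p}(t))=r$ for every $p\in\bd C$. Therefore $r\geq r_C$ by \eqref{e:rC}, and $t=w-r\leq a$.
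\end{proof}

\subsection{Crossing normals}

Assume now that $V$ is a proximal mapping and that $\gamma$ is as in Proposition~\ref{p:rays}(iii). By \eqref{e:far}, each point of a normal ray also lies on the normal ray of one of its farthest points. Where $V'$ exists, both directions are eigenvectors of this symmetric matrix. This ties together the slopes of $\gamma$ at different places.

\begin{lemma}
\label{l:cross}
For almost every $t>0$, the function $\gamma$ is differentiable at $t$, and $r\mapsto\gamma(r)-\gamma'(t)r$ is constant on $I_t$.
\end{lemma}
\begin{proof}
For $x\in U$ and $t>0$, set
\begin{equation}
y(x,t)=\ell_{P_Cx}(t)=P_Cx-t\,\frac{x-P_Cx}{d_C(x)},\qquad k(x,t)=\rho(y(x,t)).
\end{equation}
Both maps are locally Lipschitz. Let $Z$ be a Borel null set outside of which $V$ and $\rho$ are differentiable.

We first show that almost every ray meets $Z$ in a null set of parameters. If $P_C'(x)$ exists, then $S_\lambda'(x)$ is singular only when $\lambda/(1+\lambda)$ is an eigenvalue of $P_C'(x)$, hence for at most $n$ values of $\lambda$. By Fubini's theorem, for almost every $\lambda>0$ we have $\det S_\lambda'\neq0$ almost everywhere. The area formula gives $\int_{S_\lambda^{-1}(Z)}|\det S_\lambda'|=0$, so $S_\lambda^{-1}(Z)$ is null for these $\lambda$. Since $S_\lambda x=y(x,\lambda d_C(x))$, Fubini's theorem shows that, for almost every $x\in U$, we have $y(x,t)\notin Z$ for almost every $t>0$.

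Fix such an $x$ and set $u=\nu(P_Cx)$. Let $t>0$ be such that $y=y(x,t)\notin Z$. Let $p$ be farthest from $y$, and set $v=\nu(p)$. By \eqref{e:far}, $y=\ell_p(k(x,t))$ and $v=-\nabla\rho(y)$. Differentiating \eqref{e:gamma} along the two rays through $y$, we see that $\gamma$ is differentiable at $t$ and at $k(x,t)$, with
\begin{equation}
V'(y)u=\gamma'(t)u\quad\text{and}\quad V'(y)v=\gamma'(k(x,t))v.
\end{equation}
As $V'(y)$ is symmetric, the two eigenvalues coincide unless $\scal{u}{v}=0$. But $\scal{u}{v}=\partial_tk(x,t)$, and this vanishes for at most one $t$ because $k(x,\cdot)^2$ is strictly convex. We have shown that, for almost every $(x,t)\in U\times\left]0,+\infty\right[$, both sides of
\begin{equation}
\label{e:slopes}
\gamma'(k(x,t))=\gamma'(t)
\end{equation}
exist and are equal.

By Fubini's theorem again, for almost every $t>0$, \eqref{e:slopes} holds for almost every $x\in U$. For such $t$, the locally Lipschitz function $x\mapsto\gamma(k(x,t))-\gamma'(t)k(x,t)$ has zero gradient almost everywhere on the connected open set $U$. It is therefore constant. The range of $k(\cdot,t)$ is $I_t$, which completes the proof.
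\end{proof}

\begin{proposition}
\label{p:affine}
There exists $\alpha\in[0,1]$ such that $t\mapsto\gamma(t)-\alpha t$ is constant on $[a,b]\cap\RR$.
\end{proposition}
\begin{proof}
We may assume that $a<b$; then $a<r_C$ by \eqref{e:K}. Let $t_0\in\left]a,r_C\right[$. By Lemma~\ref{l:nondeg} and the continuity of $m$ and $M$, the intervals $I_t$ with $t$ near $t_0$ contain a common interval of positive length. By Lemma~\ref{l:cross}, $\gamma'$ is then almost everywhere equal to a single constant near $t_0$. Since $\gamma$ is Lipschitz, it is affine on $\left]a,r_C\right[$, with a slope $\alpha\in[0,1]$. This settles the case $b=r_C$.

In the remaining case, $a=0$ and $r_C<b=\diam C$. Let $r\in\left]r_C,b\right[$. Then $M(0)=b>r>r_C=m(r_C)$. Thus $\{M>r\}$ and $\{m<r\}$ cut out nonempty open subsets of $\left]0,r_C\right[$. They cover this interval by Lemma~\ref{l:nondeg}, so they intersect. Their intersection is open and hence contains a number $t$ for which the conclusion of Lemma~\ref{l:cross} holds. As $r\in\inte I_t$, the function $\gamma$ has slope $\gamma'(t)=\alpha$ near $r$. The continuity of $\gamma$ now gives the result.
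\end{proof}

\section{Main result}
\label{s:main}

We can now describe $\mE(\iota_C)$ completely.

\begin{theorem}
\label{t:main}
Let $n\geq2$, let $C$ be a smooth convex body in $X=\RR^n$, let $K$ be as in \eqref{e:K}, and let $g\in\Gamma_0(X)$. Then $T_{C,g}$ is a proximal mapping if and only if there are $c\in X$, $\alpha\in[0,1]$, and a nondecreasing nonexpansive function $\eta\colon\RR_+\to\RR_+$ with $\eta(0)=0$, such that
\begin{equation}
\label{e:main}
P_g\,y=\begin{cases}
c+\alpha y,&\text{if $y\in K$;}\\[1mm]
c+\alpha P_Ky+\eta\big(d_K(y)\big)\dfrac{y-P_Ky}{d_K(y)},&\text{if $y\notin K$.}
\end{cases}
\end{equation}
Moreover, for every such triple $(c,\alpha,\eta)$ there exists $g\in\Gamma_0(X)$ satisfying \eqref{e:main}.
\end{theorem}
\begin{proof}
Set $V=P_g$. If \eqref{e:main} holds, then Lemma~\ref{l:K}(ii) shows that $V(\ell_p(t))\in c+\alpha p+\RR\nu(p)$ for all $p\in\bd C$ and $t\geq0$. By Proposition~\ref{p:rays} and Lemma~\ref{l:grad}, $T_{C,g}$ is a proximal mapping.

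Conversely, suppose that $T_{C,g}$ is a proximal mapping. The same two results provide $\gamma$ as in \eqref{e:gamma}. Take $\alpha$ from Proposition~\ref{p:affine} and set $W=V-\alpha\Id$. Then $W$ is Lipschitz, and
\begin{equation}
\label{e:W}
(\forall p\in\bd C)\quad W\circ\ell_p\text{ is constant on }[a,b]\cap\RR.
\end{equation}

We claim that $W$ is constant on $K$. This is clear if $K$ is a singleton. Otherwise $K$ is the closure of the open convex set $\{\rho<b\}$, and it suffices to show that $W'=0$ almost everywhere on that set. By Alexandrov's theorem (see \cite[Theorem~13.51]{RW}), for almost every $y$ there is a symmetric matrix $H$ such that
\begin{subequations}
\begin{align}
\rho(y+z)&=\rho(y)+\scal{\nabla\rho(y)}{z}+\tfrac12\scal{z}{Hz}+o(\|z\|^2),\label{e:A1}\\
\partial\rho(y+z)&\subseteq\nabla\rho(y)+Hz+o(\|z\|)\BB.\label{e:A2}
\end{align}
\end{subequations}
Fix such a $y$ with $r=\rho(y)<b$. We may also assume that $W$ is differentiable at $y$ and that $y$ is not the unique minimizer of $\rho$. Let $p$ be farthest from $y$ and set $v=\nu(p)=-\nabla\rho(y)$, so that $y=\ell_p(r)$. By Lemma~\ref{l:K}(iii),
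\begin{equation}
\label{e:lower}
\rho\geq a+\|\cdot-\ell_p(a)\|.
\end{equation}
Hence $a\leq\min\rho<r<b$, and \eqref{e:W} gives $W'(y)v=0$.

For $s\geq0$, the point $p$ is also farthest from $y-sv$, so $-v\in\partial\rho(y-sv)$. By \eqref{e:A2}, $Hv=0$. Thus $v^\perp$ has an orthonormal basis of eigenvectors of $H$. Let $e$ be one of them, with eigenvalue $\kappa$. Since \eqref{e:lower} is an equality at $y$, \eqref{e:A1} yields $\kappa\geq1/(r-a)$. Therefore
\begin{equation}
t=r-1/\kappa\in\left[a,r\right[.
\end{equation}
We now slide along neighbouring normals to the point $\ell_p(t)$, where they focus. For small $s$, let $p_s$ be farthest from $y_s=y+se$. By \eqref{e:far}, \eqref{e:A1} and \eqref{e:A2},
\begin{equation}
\rho(y_s)=r+o(s)\quad\text{and}\quad\nu(p_s)=v-s\kappa e+o(s).
\end{equation}
Consequently,
\begin{equation}
\ell_{p_s}(t)=y_s+\big(\rho(y_s)-t\big)\nu(p_s)=y+\kappa^{-1}v+o(s)=\ell_p(t)+o(s).
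\end{equation}
For small $s$ we have $\rho(y_s)\in[a,b]$. Thus \eqref{e:W} and the Lipschitz continuity of $W$ give
\begin{equation}
W(y_s)-W(y)=W(\ell_{p_s}(t))-W(\ell_p(t))=o(s).
\end{equation}
So $W'(y)e=0$. Altogether $W'(y)=0$, and the claim is proved.

Let $c$ be the value of $W$ on $K$; then $V=c+\alpha\Id$ on $K$. If $K=X$, we are done. Otherwise, set $\eta(s)=\gamma(b+s)-\gamma(b)$. Let $y\notin K$ and let $p$ be farthest from $y$. By \eqref{e:far} and Lemma~\ref{l:K}(i),
\begin{equation}
\label{e:dK}
P_Ky=\ell_p(b),\qquad d_K(y)=\rho(y)-b,\qquad y-P_Ky=-d_K(y)\nu(p).
\end{equation}
Now \eqref{e:gamma} gives $V(y)=V(P_Ky)-\eta(d_K(y))\nu(p)$, which is \eqref{e:main}.

For the last assertion, let $(c,\alpha,\eta)$ be given. The function $\varphi_K=\frac12\|\cdot\|^2-\frac12d_K^2$ is convex, with gradient $P_K$. The right side of \eqref{e:main} is the gradient of
\begin{equation}
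\varphi=\scal{c}{\cdot}+\alpha\varphi_K+\int_0^{d_K(\cdot)}\eta(s)\,ds,
\end{equation}
which is convex because $\eta$ is nonnegative and nondecreasing. The function $\frac12\|\cdot\|^2-\varphi$ has the same form, with the triple $(-c,1-\alpha,\Id-\eta)$, so it is convex as well. Fact~\ref{f:Moreau} completes the proof.
\end{proof}

\begin{corollary}
\label{c:rigid}
Let $C$ be a smooth convex body. Then $\mE(\iota_C)$ consists of the trivial functions alone if and only if $C$ is not a summand of a ball.
\end{corollary}
\begin{proof}
If $C$ is not a summand of a ball, then $K=X$, and \eqref{e:main} says that $g$ is trivial. Otherwise $K$ is compact, and $\eta$ is a free parameter. For instance, $\alpha=0$ and $\eta=\min\{\cdot,1\}$ give a bounded nonconstant $P_g$, so that $g$ is not trivial.
\end{proof}

\begin{example}
\label{ex:l4}
Let $C=\menge{x\in X}{x_1^4+\cdots+x_n^4\leq1}$. Then $T_{C,g}$ is not a proximal mapping for any nontrivial $g\in\Gamma_0(X)$. Indeed, take $p=\nu(p)=(1,0,\ldots,0)$ and $z=((1-s^4)^{1/4},s,0,\ldots,0)\in C$, where $0<s<1$. If $z\in\ell_p(r)+r\BB$, then
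\begin{equation}
s^2\leq\|z-p\|^2\leq2r\scal{p-z}{\nu(p)}\leq2rs^4.
\end{equation}
For each $r$, this fails when $s$ is small. Hence $r_C=+\infty$.
\end{example}

This behaviour is typical, but small perturbations can destroy it.

\begin{corollary}
In the Baire space of convex bodies in $X$ with the Hausdorff metric, the bodies $C$ for which $\mE(\iota_C)$ consists of the trivial functions alone form a residual set with empty interior.
\end{corollary}
\begin{proof}
The smooth bodies form a residual set (Klee \cite{Klee}; see \cite[Section~2.7]{Schneider}). For each integer $k\geq1$, the bodies that are summands of $k\BB$ form a closed set, by Blaschke's selection theorem. These bodies are strictly convex, while polytopes are dense, so this closed set is nowhere dense. Hence the smooth bodies with $r_C=+\infty$ form a residual set.

On the other hand, the bodies with twice continuously differentiable boundary and positive curvature are dense, and each of them slides freely inside a ball (see \cite[Sections~3.2 and~3.4]{Schneider}). Now apply Corollary~\ref{c:rigid}.
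\end{proof}

We turn to the feasibility problem for two sets.

\begin{corollary}
\label{c:sets}
Let $C$ be a smooth convex body, let $b$ be as in \eqref{e:K}, and let $D$ be a nonempty closed convex subset of $X$. Then $T_{C,D}$ is a proximal mapping if and only if $D$ is a singleton or $D=C^r$ for some $r\in[b,+\infty]$. In particular, $T_{C,C}$ is a proximal mapping if and only if $C$ has constant width.
\end{corollary}
\begin{proof}
For $s\in[0,+\infty]$, we have $C^{b+s}=K+s\BB$ by \eqref{e:dK}, with the convention $(+\infty)\BB=X$. The projector onto this set has the form \eqref{e:main}, with $c=0$, $\alpha=1$ and $\eta=\min\{\cdot,s\}$. Since indicators of points are trivial, the condition is sufficient.

Conversely, suppose that $P_D$ has the form \eqref{e:main} and that $D$ is not a singleton. Set $s=\sup\eta$. We use that $D$ is the range of $P_D$, and that $P_Dy\in\inte D$ implies $P_Dy=y$. If $K$ is a singleton, we may take $\alpha=0$ after changing $c$; otherwise $K$ has nonempty interior.

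If $\alpha>0$, then $P_D$ maps $\inte K$ onto a nonempty open subset of $D$. Hence $\alpha=1$ and $c=0$, and \eqref{e:main} gives $D=K+s\BB$. If $\alpha=0$, then $K$ is compact and $s>0$, because $P_D$ is not constant. Now \eqref{e:main} gives $D=c+s\BB$. As $P_D$ maps $K$ to $c\in\inte D$, we get $K=\{c\}$, and again $D=K+s\BB$.

The last assertion follows from Fact~\ref{f:width}, since $b\leq w$ when $C$ has constant width $w$.
\end{proof}

\begin{example}
Let $C$ be a smooth convex body with $r_C<+\infty$, such as an ellipsoid, and let $\max\{r_C,\diam C\}\leq r<+\infty$. As in Lemma~\ref{l:K}, $P_{C^r}\ell_p(t)=\ell_p(\min\{t,r\})$. Thus $T_{C,C^r}$ fixes the points of $C$ and moves every other point $x$ towards $P_Cx$ by the distance $\min\{d_C(x),r\}$. In other words,
\begin{equation}
T_{C,C^r}=P_{r\,d_C}.
\end{equation}
For a smooth body of constant width $w$, this reads $T_{C,C}=P_{w\,d_C}$.
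\end{example}

\begin{remark}
The phenomenon is not confined to indicator functions. If $C$ is a smooth convex body and $f=\frac32d_C^2$, then $R_f=S_{1/2}$. Condition (ii) of Proposition~\ref{p:rays} does not involve $\lambda$, so $\mE(f)=\mE(\iota_C)$. With $C$ as in Example~\ref{ex:l4}, we obtain a real-valued convex function $f$ with Lipschitz gradient for which $\mE(f)$ consists of the trivial functions alone.
\end{remark}

\begin{remark}
Neither smoothness nor boundedness can be dropped from Corollary~\ref{c:rigid}. The cube $[0,1]^n$ and the halfspace $\RR_+\times\RR^{n-1}$ are not summands of a ball. Yet if $C$ is one of these sets and $g$ is separable, then $T_{C,g}$ acts coordinatewise. It is thus a gradient, and hence a proximal mapping.
\end{remark}

\begin{remark}[open problems]
We leave two questions unanswered.
\begin{enumerate}[(i)]
\item For which nonsmooth convex bodies $C$ does $\mE(\iota_C)$ consist of the trivial functions alone?
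\item Theorem~\ref{t:main} concerns the order in which $C$ is reflected first. Given a smooth convex body $C$, for which $g\in\Gamma_0(X)$ is $T_{g,C}$ a proximal mapping?
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{BC2011} H.H.\ Bauschke and P.L.\ Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BSW} H.H.\ Bauschke, J.\ Schaad, and X.\ Wang, On Douglas--Rachford operators that fail to be proximal mappings, \emph{Mathematical Programming} 168 (2018), 55--61.

\bibitem{CC} L.A.\ Caffarelli and M.G.\ Crandall, Distance functions and almost global solutions of eikonal equations, \emph{Communications in Partial Differential Equations} 35 (2010), 391--414.

\bibitem{Eckthesis} J.\ Eckstein, \emph{Splitting Methods for Monotone Operators with Applications to Parallel Optimization}, PhD thesis, Massachusetts Institute of Technology, 1989.

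\bibitem{EckBer} J.\ Eckstein and D.P.\ Bertsekas, On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators, \emph{Mathematical Programming} 55 (1992), 293--318.

\bibitem{Eggleston} H.G.\ Eggleston, Sets of constant width in finite dimensional Banach spaces, \emph{Israel Journal of Mathematics} 3 (1965), 163--172.

\bibitem{EG} L.C.\ Evans and R.F.\ Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{Guler} O.\ G\"uler, On the convergence of the proximal point algorithm for convex minimization, \emph{SIAM Journal on Control and Optimization} 29 (1991), 403--419.

\bibitem{Klee} V.\ Klee, Some new results on smoothness and rotundity in normed linear spaces, \emph{Mathematische Annalen} 139 (1959), 51--63.

\bibitem{LM} P.-L.\ Lions and B.\ Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM Journal on Numerical Analysis} 16 (1979), 964--979.

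\bibitem{Maehara} H.\ Maehara, Convex bodies forming pairs of constant width, \emph{Journal of Geometry} 22 (1984), 101--107.

\bibitem{MMO} H.\ Martini, L.\ Montejano, and D.\ Oliveros, \emph{Bodies of Constant Width}, Birkh\"auser, 2019.

\bibitem{Moreau} J.-J.\ Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bulletin de la Soci\'et\'e Math\'ematique de France} 93 (1965), 273--299.

\bibitem{PSB} P.\ Patrinos, L.\ Stella, and A.\ Bemporad, Douglas--Rachford splitting: complexity estimates and accelerated variants, in \emph{Proceedings of the 53rd IEEE Conference on Decision and Control}, 2014.

\bibitem{RW} R.T.\ Rockafellar and R.J-B.\ Wets, \emph{Variational Analysis}, Springer, corrected 3rd printing, 2009.

\bibitem{Schaad} J.\ Schaad, \emph{Modeling the 8-Queens Problem and Sudoku using an Algorithm based on Projections onto Nonconvex Sets}, Master's thesis, The University of British Columbia, 2010.

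\bibitem{Schneider} R.\ Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition, Cambridge University Press, 2014.

\bibitem{Xue} F.\ Xue, On Douglas--Rachford splitting that generally fails to be a proximal mapping: a degenerate proximal point analysis, arXiv:2302.09504, 2023.

\end{thebibliography}

\end{document}
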